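# Minimax-Optimal Gaussian Bandits with Side Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian bandits with side observations, a known matrix specifies the noise level at which each arm observes every other arm. The instance-dependent asymptotics of this model are understood, but its finite-horizon minimax regret is not. Even under graph-structured feedback, the known bounds are in general logarithmic factors apart. We describe the minimax regret by an entropy-regularized covering program. For every strongly observable feedback graph, directed or not, we prove that it is $\Theta(\sqrt{H^*T})$ for $T\ge (H^*)^3$, where $H^*$ is an explicit graph parameter and the constants are universal. For an arbitrary matrix on $K$ arms and an arbitrary horizon, the program is accurate within a factor $O(\sqrt{\log\log K})$. One efficient algorithm attains all the upper bounds, even under sub-Gaussian noise. For Gaussian noise, it can also be made anytime and exactly asymptotically optimal.

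## 1 Introduction

The cost of learning to choose among $K$ actions depends on what each choice reveals. Over $T$ rounds, the worst-case regret is of order $\sqrt{T\log K}$ under full feedback and $\sqrt{KT}$ under bandit feedback. Many applications lie between these cases. A customer's reaction to one product, for example, is noisy evidence about related products.

Feedback graphs [MS11] model the case where each side observation is either present or absent. Wu, György, and Szepesvári [WGS15] allowed observations of any quality: playing arm $i$ reveals the mean of arm $j$ in Gaussian noise of known standard deviation $\sigma_{i,j}$. Their algorithms handle only graphs. Atsidakou et al. [APC+22] treated arbitrary matrices and matched the asymptotic instance-dependent lower bound within a constant factor.

Three questions were left open. What is the finite-horizon minimax regret, and which algorithm attains it [WGS15, APC+22]? Can the noise be merely sub-Gaussian [APC+22]? Can one algorithm be optimal in both the minimax and the instance-dependent sense [WGS15]?

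Up to constant factors, the first question is open even for graphs. The usual rate $\sqrt{\alpha T}$, with $\alpha$ the independence number, misses a logarithmic factor that is present for some graphs and absent for others.

### 1.1 Our Contributions

Write $R_T^*$ for the minimax regret. The notation $\lesssim,\gtrsim,\asymp$ hides only universal constants.

**The minimax rate of every strongly observable graph.** For a directed graph with self-loops and out-neighborhoods $N^+(i)$, let
$$H^*=\max\Big\{\sum_j y_j\log\frac e{y_j}\ :\ y\ge0,\ \sum_{j\in N^+(i)}y_j\le1\text{ whenever }y_i>0\Big\}.$$
We prove that $R^*_T\asymp\sqrt{H^*T}$ for all $T\ge(H^*)^3$. The result extends to all strongly observable graphs (Corollary 5.2).

**Arbitrary matrices and horizons.** A more general program defines a quantity $\Psi_T$ such that
$$\Psi_T/\sqrt{\log\log (K+15)}\ \lesssim\ R_T^*\ \lesssim\ \Psi_T$$
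for every matrix and horizon (Theorems 4.2 and 5.1). For weighted graphs with unit self-loops and $T\ge (H^*)^3$, the gap is at most $\sqrt{\log^*K}$, where $\log^*$ is the iterated logarithm. We do not obtain a constant factor for all matrices, and we show that $\Psi_T$ cannot give one.

**One algorithm for both notions of optimality.** Our algorithm is efficient and needs only sub-Gaussian noise. For Gaussian noise, an anytime version keeps the bound $O(\Psi_T)$ and attains the asymptotic lower bound of [APC+22] with leading constant one (Theorem 5.3).

All omitted proofs are in the Appendix.

### 1.2 Related Work

For strongly observable graphs and large $T$, the minimax regret is $\sqrt{\alpha T}$ up to logarithmic factors, for adversarial rewards [MS11, ACBDK15] and for stochastic ones [WGS15, CHK16]. Eldowa et al. [EECC23] proved the upper bound $O(\sqrt{\alpha T\log(eK/\alpha)})$ for undirected graphs.

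The closest constant-factor result is due to Chen, He, and Zhang [CHZ23]. They obtained the rate $\sqrt{T\sum_k\log(m_k+1)}$ for disjoint cliques of sizes $m_k$. For general graphs they gave an upper bound through clique covers and a lower bound through mutually non-adjacent vertex sets. The upper bounds of [EECC23, CHZ23] hold against adversaries, whereas ours concern stochastic rewards.

Kocák and Carpentier [KC23] characterized the regret of graphs with self-loops at every horizon, up to logarithmic factors. We borrow their device of charging two different prices, inside and outside a set of near-optimal arms. Fractional packings appear in the lower bounds of [CHLZ21], and weighted graphs were studied in [KNV16].

Exact asymptotic optimality is known for broad classes of structured bandits [LS17, CMP17], and our proof of Theorem 5.3 adapts the scheme of [LS17]. Marinov, Mohri, and Zimmert [MMZ22] combined finite-time guarantees with asymptotic optimality up to constants for undirected graphs.

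## 2 Problem Definition

**Model.** There are $K\ge2$ arms with unknown means $\mu\in[0,1]^K$. The matrix $\Sigma=(\sigma_{i,j})$ is known and has a finite entry in every column. Playing arm $i$ reveals independent samples $X_j\sim\mathcal N(\mu_j,\sigma_{i,j}^2)$ for $j\in[K]$, where $\sigma_{i,j}=\infty$ means no observation. Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, and let $i_t$ be the arm played in round $t$. Then
$$R_T(\mu)=\mathbb E\sum_{t\le T}\Delta_{i_t},\qquad R_T^*=\inf_{\text{policies}}\ \sup_\mu R_T(\mu).$$
We assume $\sigma_{i,j}\ge1$. Allowing arbitrary positive entries leaves Theorem 4.2 unchanged and adds $K$ to the Gaussian upper bound (Appendix C.3).

**Technical notation.** Let $w_{i,j}=\sigma_{i,j}^{-2}\in[0,1]$. An allocation $n\in\mathbb R_{\ge0}^K$ gives arm $j$ the weighted number of samples $\zeta_j(n)=\sum_in_iw_{i,j}$. For a nonnegative vector $y$, we write $y(S)=\sum_{j\in S}y_j$ and $|y|=\sum_jy_j$.

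The matrix has *unit diagonal* if all $w_{j,j}=1$, and it is a *graph* if all $w_{i,j}\in\{0,1\}$. A graph is *strongly observable* if each arm is observed by itself or by all the other arms.

## 3 Maximum-Likelihood Estimator and Concentration Bounds

As in [APC+22], we estimate $\mu_j$ by the weighted average $\hat\mu_j$ in which a sample obtained from arm $i$ has weight $w_{i,j}$. If the total weight is zero, we set $\hat\mu_j=+\infty$. This section uses only that the noise is independent across rounds and sub-Gaussian with variance proxies $\sigma_{i,j}^2$.

**Fact 3.1.** *If the arms played are fixed and the total weight is $V$, each of the events $\hat\mu_j>\mu_j+x$ and $\hat\mu_j<\mu_j-x$ has probability at most $e^{-Vx^2/2}$.*

**Lemma 3.2.** *If the arms played are drawn independently from fixed distributions $p_t$ and $0<x\le1$, each of these events has probability at most $\exp(-\frac{x^2}4\sum_t\zeta_j(p_t))$.*

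For adaptively collected samples we use *streams*. A stream for arm $j$ has an accuracy $x\in(0,1]$ and a confidence $m\ge1$, and receives at most one sample per step. Put $v=8m/x^2$. The samples are cut into consecutive batches, and the $r$-th batch closes as soon as its weight reaches $rv$. The player reads a batch only when it closes, and uses no other observation from those rounds. Let $\mathcal F_t$ be the information the player has read before step $t$.

**Lemma 3.3.** *(a) Given $\mathcal F_t$, the probability that some batch closing at step $t$ or later has an estimate below $\mu_j-x/2$ is at most $2e^{-m}$.*

*(b) Let $q_t$ be the expected weight received at step $t$, given $\mathcal F_t$. Let $Q$ be the sum of the $q_t$ up to and including the first step at which a batch closes with an estimate at most $\mu_j+x$, or over all steps if there is none. Conditionally on the history before the stream starts, $\mathbb E\,Q^3\lesssim v^3$.*

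## 4 Minimax Regret: Lower Bound

Fix $\varepsilon\in(0,1]$ and a set $I$ of at least two arms, thought of as the arms with gaps of order $\varepsilon$. Measuring regret in units of $\varepsilon$, give arm $i$ the price $c_i=1$ if $i\in I$ and $c_i=1/\varepsilon$ otherwise. The cheapest unit of information about arm $j$ costs $s_j=\min_ic_i\sigma_{i,j}^2$. We call an arm $o(j)$ attaining this minimum the *observer* of $j$. Define
$$H(I,\varepsilon)=\min_{n\ge0}\Big\{\sum_ic_in_i+\sum_{j\in I}s_je^{-\zeta_j(n)}\Big\},\qquad H(\varepsilon)=\max_{|I|\ge2}H(I,\varepsilon).\tag1$$
Informally, the first term pays for a joint screening of $I$. A bad arm $j$ survives it with probability about $e^{-\zeta_j(n)}$, and must then be examined separately at cost $s_j$.

The function $H(\varepsilon)$ is nonincreasing and $\varepsilon H(\varepsilon)$ is nondecreasing, so both are continuous. We set
$$\varepsilon_T=\min\big(\{\varepsilon\in(0,1]:H(\varepsilon)\le T\varepsilon^2\}\cup\{1\}\big),\qquad\Psi_T=T\varepsilon_T .$$

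A *packing* for $(I,\varepsilon)$ is a vector $y\in\mathbb R^I_{\ge0}$ with $\sum_jw_{i,j}y_j\le c_i$ for all $i\in[K]$. It satisfies $y_j\le s_j$, and its *entropy* is $\mathrm{Ent}(y)=\sum_jy_j\log(es_j/y_j)$.

**Lemma 4.1.** *(a) $H(I,\varepsilon)$ is the largest entropy of a packing. In particular, $H(I,\varepsilon)\ge\max_{j\in I}s_j\ge1$.*

*(b) There is an allocation $n$, called a design, with $\sum_ic_in_i=H(I,\varepsilon)$, with $\zeta_j(n)\ge1$ for all $j\in I$, and with*
$$\sum_{j\in I:\,o(j)=i}s_je^{-\zeta_j(n)}\le c_in_i\quad\text{for all }i.\tag2$$

For a matrix with unit diagonal, all $s_j=1$. In this case, call $y\in\mathbb R_{\ge0}^K$ a *self-packing* if $\sum_jw_{i,j}y_j\le1$ whenever $y_i>0$. Let $H^*$ be the largest entropy of a self-packing. Every packing is a self-packing, so $\Psi_T\le\sqrt{H^*T}$.

**Theorem 4.2.** *Let $d\le K$ be the maximum, over $j$, of the number of distinct rows of $\Sigma$ with a finite $j$-th entry. For every $T$,*
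$$R_T^*\gtrsim\Psi_T/\sqrt{\log\log(d+15)}.$$

**Theorem 4.3.** *Suppose that $\Sigma$ has unit diagonal and $T\ge(H^*)^3$. Then $R_T^*\gtrsim\sqrt{H^*T/\log^*K}$. If $\Sigma$ is also a graph, then $R_T^*\gtrsim\sqrt{H^*T}$.*

The proofs hide one good arm in $I$. To find it, a policy must collect weight of order $\varepsilon^{-2}\log(s_j/y_j)$ on arm $j$ when $j$ is the good arm. The packing constraints limit how fast this can happen. The obstacle is adaptivity: if many different arms observe $j$, the policy can choose one that happens to observe many arms that are still plausible.

We quantify this as follows. The *load vector* of arm $i$ is $(w_{i,j}y_j/c_i)_{j\in I}$. A *load family* is a finite set $\mathcal A$ of nonnegative vectors $a$ with $|a|\le1$, such that every load vector is coordinatewise at most some member of $\mathcal A$. For $y_j>0$, put $\rho_j=1/\max_{a\in\mathcal A}a_j$, and call $j$ *uncrowded* if
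$$\sum_{a\in\mathcal A:\,a_j>0}\exp(-a_j^{-1/2})\le1 .$$

**Proposition 4.4.** *If $R_T^*<\varepsilon T/8$, then for every $I$, every packing $y$ and every load family,*
$$|y|\le2T\varepsilon^2\qquad\text{and}\qquad\sum_{j\text{ uncrowded}}y_j\log\rho_j\lesssim T\varepsilon^2.$$

Theorem 4.2 follows because crowded arms have $\rho_j<\log^2d$. To remove the last factor, we use the freedom to choose $I$. Call a self-packing *tame* if $1/y_i\le\exp(y_j^{-1/3})$ for all $i,j$ in its support with $w_{i,j}>0$. Tame self-packings have few crowded arms, and in a graph they carry a constant fraction of the maximum entropy.

**Lemma 4.5.** *Let $\Sigma$ have unit diagonal. Suppose that all self-packings satisfy $|y|\le\Phi$ and all tame ones satisfy $\mathrm{Ent}(y)\le\Phi$. Then $H^*\lesssim\Phi\log^*K$. If $\Sigma$ is a graph, then $H^*\lesssim\Phi$.*

Some loss in Theorem 4.2 is unavoidable. Appendix B.6 gives matrices with $\Psi_T/R_T^*\gtrsim(\log\log K)^{1/3}$.

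## 5 Algorithm and Regret Analysis

### 5.1 Description of the Algorithm and Main Results

The algorithm eliminates arms in phases of increasing accuracy, using the designs of Lemma 4.1. It cannot afford a union bound over the arms, so some bad arms survive by luck, and a later design may rely heavily on exactly those arms. We therefore retest each arm at a rate proportional to its use. The arms used for retesting may be bad too, so they are retested in turn.

The basic subroutine takes a target accuracy $\varepsilon=2^{-\Gamma}$, with $\Gamma\ge1$ an integer. For a large universal constant $\lambda$, put
$$\varepsilon_g=2^g\varepsilon,\qquad m_g=\lambda g,\qquad T_g=\lceil3^{-g}T\rceil,\qquad B=\frac{T\varepsilon^2}{8\lambda}.$$
Let $\beta_h=3^{-h}/2$ for $1\le h<\Gamma$ and $\beta_\Gamma=\varepsilon/2$. Then $\sum_h\beta_h\le1/2$, and $\beta_h\ge3^{-h}/2$ for all $h$.

**Indices and active sets.** Phase $g$ creates an index $U_{j,g}$ for each arm $j$, and later a threshold $\theta_g$. It also opens a stream $(j,g)$ with accuracy $\varepsilon_g$ and confidence $m_g$. Whenever a batch of this stream closes, in this phase or later, $U_{j,g}$ is replaced by the batch estimate if that is smaller.

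Let $A_\Gamma=[K]$. For $g<\Gamma$, let $A_g=A_{g+1}$ until $\theta_g$ is defined, and afterwards
$$A_g=\{j\in A_{g+1}:U_{j,g}\ge\theta_g-2\varepsilon_g\}.$$
These sets only shrink over time. Let $\bar A_h$ be the first nonempty set among $A_h,\dots,A_\Gamma$.

**Steps.** For a distribution $p$ on the arms, $\mathrm{Step}(p)$ takes two rounds.

- In the *main round*, play an arm drawn from $p$.
- In the *probe round*, start a walk at an independent draw from $p$. From the current arm $j$, the walk moves to $\arg\max_{i\in\bar A_h}w_{i,j}$ with probability $\beta_h$, for each level $h\in[\Gamma]$, and otherwise stops. Play its last arm. If the walk moved, let $j$ be its second-to-last arm, draw $g\ge1$ with probability $2^{-g}$, and add $X_j$ to stream $(j,g)$ if that stream is open.

> **Algorithm 1.** For $\Gamma=\lceil\log_2(T+1)\rceil,\dots,1$, execute $\mathrm{Run}(2^{-\Gamma})$ from scratch until it halts. If all runs halt, play arbitrarily. Stop after $T$ rounds in total.
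>
> **Run($\varepsilon$).** For $g=\Gamma-1,\dots,1$, perform stages 1 and 2. If $|A_1|\le1$ before any of their steps, jump to stage 3.
>
> 1. *Screening.* Repeat $T_g$ times: halt if $H(A_1,\varepsilon)>B$; otherwise take a design $n$ for $(A_1,\varepsilon)$ and execute $\mathrm{Step}(p)$, where $p$ is $n/B$ with the remaining mass placed on an arm of $A_1$. Then set each $U_{j,g}$ to the estimate from the main rounds of this stage, and open the streams $(j,g)$.
> 2. *Calibration.* Repeat $T_g$ times: choose a leader $j\in\arg\max_{i\in A_1}U_{i,g}$ and execute $\mathrm{Step}(\delta_j)$, where $\delta_j$ is the point mass at $j$. Let $\theta_g$ be the index the last leader had when it was chosen.
> 3. *Exploitation, after the loop.* Repeat $T$ times: execute $\mathrm{Step}(\delta_j)$ for some $j\in\bar A_1$.

Each step solves at most one convex program in $K$ variables, and a 2-approximate solution suffices. The algorithm never computes the maximum over $I$ in (1).

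**Main Results.**

**Theorem 5.1.** *For every $\Sigma$, $T$ and $\mu$, Algorithm 1 satisfies $R_T(\mu)\lesssim\Psi_T$. This also holds for sub-Gaussian noise with variance proxies $\sigma_{i,j}^2$, with arbitrary dependence among the observations of one round.*

**Corollary 5.2.** *Consider any strongly observable graph, and compute $H^*$ after adding any missing self-loops. Then $R_T^*\lesssim\sqrt{H^*T}$ for all $T$, and*
$$R_T^*\asymp\sqrt{H^*T}\qquad\text{for all }T\ge(H^*)^3 .$$

The star graph of [KC23] shows that a cubic condition on $T$ is needed. For disjoint cliques, $H^*=\sum_k\log(em_k)$, which recovers the rate of [CHZ23]. For undirected graphs, a maximal independent subset of the support of $y$ dominates that support, so $|y|\le\alpha$. Hence $\alpha\le H^*\le\alpha\log(eK/\alpha)$, and the corollary locates each graph within this range.

As another example, take a random graph with edge probability $p=K^{-1/2}$. By Chernoff and union bounds, with high probability every set $I$ has only $O(p^{-1}\log K)$ vertices with fewer than $p|I|/4$ neighbors in $I$. Uniform allocations then give $H^*\lesssim p^{-1}\log K\asymp\alpha$. The rate is therefore $\sqrt{\alpha T}$, a factor $\sqrt{\log K}$ below the bound of [EECC23].

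For $\mu$ with a unique optimal arm, define
$$C^*(\mu)=\min\Big\{\sum_in_i\Delta_i:\ n\ge0,\ \zeta_j(n)\ge2/\Delta_j^2\text{ whenever }\Delta_j>0\Big\}.$$
If all $\sigma_{j,j}<\infty$ and $\mu^*<1$, every policy with subpolynomial regret on all instances has $\liminf_TR_T(\mu)/\log T\ge C^*(\mu)$ [APC+22].

**Theorem 5.3.** *Suppose that all $\sigma_{j,j}<\infty$. There is a policy that does not know the horizon and satisfies $\sup_\mu R_T(\mu)\lesssim\Psi_T$ for all $T$. For every $\mu$ with a unique optimal arm, it also satisfies $\limsup_TR_T(\mu)/\log T\le C^*(\mu)$.*

### 5.2 Outline of the Regret Analysis

Fix a run and an optimal arm $*$. Scale $g$ has *failed* once $U_{*,g}<\mu^*-\varepsilon_g$ or $\theta_g>\mu^*+\varepsilon_g$. Let $f_t$ be the largest scale that has failed before step $t$, or $0$ if there is none. Arm $j$ is *$g$-inflated* at step $t$ if $f_t\le g$, $j\in A_{g+1}$, and $U_{j,g}$ is defined and exceeds $\mu_j+\varepsilon_g$.

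Let $\nu_t(j)$ be the expected number of visits to $j$ by the walk of step $t$, given $\mathcal F_t$. Then $|\nu_t|\le2$, and each round of the step plays $j$ with probability at most $\nu_t(j)$. Put
$$Y_g=\sum_t\sum_j\nu_t(j)\,\mathbb 1\{j\text{ is $g$-inflated at step }t\}.$$

**Lemma 5.4.** *For $1\le g<\Gamma$, we have $\mathbb E\,Y_g\le12^{-g}T$.*

The main rounds of a screening stage are not read until it ends, so its designs are independent of their noise. The second term of (1) then pays for retesting the lucky arms, unless their observers are bad. By (2), a design actually plays the observers it relies on, so bad observers can be charged to $Y_l$ at coarser scales $l>g$.

The lemma also controls failures, since a threshold is too high only if all $T_g$ leaders were inflated. Together these bounds show that each run has regret $O(\varepsilon T)$.

## Conclusion and Further Directions

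We determined the stochastic minimax regret of every strongly observable graph up to universal constants for $T\ge(H^*)^3$. For every matrix and horizon, we determined it within $O(\sqrt{\log\log K})$. Both guarantees are compatible with exact asymptotic optimality. A constant-factor formula for all matrices remains open and would have to account for the adaptive choice of observers. It would also be interesting to obtain constant-factor rates for each graph under adversarial rewards.

## References

[ACBDK15] N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.

[APC+22] A. Atsidakou, O. Papadigenopoulos, C. Caramanis, S. Sanghavi, S. Shakkottai. Asymptotically-optimal Gaussian bandits with side observations. ICML, 2022. arXiv:2505.10698.

[CHK16] A. Cohen, T. Hazan, T. Koren. Online learning with feedback graphs without the graphs. ICML, 2016.

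[CHLZ21] H. Chen, Z. Huang, S. Li, C. Zhang. Understanding bandits with graph feedback. NeurIPS, 2021.

[CHZ23] H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

[CMP17] R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. NIPS, 2017.

[EECC23] K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. NeurIPS, 2023.

[EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[KC23] T. Kocák, A. Carpentier. Online learning with feedback graphs: The true shape of regret. ICML, 2023.

[KNV16] T. Kocák, G. Neu, M. Valko. Online learning with noisy side observations. AISTATS, 2016.

[LS17] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

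[MMZ22] T. Marinov, M. Mohri, J. Zimmert. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. NeurIPS, 2022.

[MS11] S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NIPS, 2011.

[WGS15] Y. Wu, A. György, C. Szepesvári. Online learning with Gaussian payoffs and side observations. NIPS, 2015.

## A Concentration Bounds: Omitted Proofs

Both proofs use $e^{-z}\le1-z/2$ for $z\in[0,1]$.

**Proof of Lemma 3.2.** Condition on the arms played and apply Fact 3.1. The probability is at most
$$\prod_t\mathbb E\,e^{-x^2w_{i_t,j}/2}\le\prod_t\big(1-x^2\zeta_j(p_t)/4\big).\qquad∎$$

**Proof of Lemma 3.3.** The composition of a batch is decided without reading its samples. So Fact 3.1 applies conditionally on everything known just before the batch is read. The $r$-th batch therefore errs by more than $x/2$ in a given direction with probability at most $e^{-rm}$. Summing over $r$ proves (a).

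For (b), let $V_t$ be the weight received through step $t$. Its increments lie in $[0,1]$, so $\exp(\frac12\sum_{t'\le t}q_{t'}-V_t)$ is a supermartingale. Up to and including the closing of batch $r$, we have $V_t\le\sum_{r'\le r}(r'v+1)\le2r^2v$. The sum of the $q_t$ over this period thus exceeds $6r^2v$ with probability at most $e^{-r^2v}\le e^{-r}$.

Batch $r$ closes with an estimate above $\mu_j+x$ with probability at most $e^{-r}$. Hence $\Pr[Q>6r^2v]\le2e^{-r}$ for all integers $r\ge1$, which gives the moment bound. ∎

## B Minimax Regret Lower Bound: Omitted Proofs

### B.1 Proof of Lemma 4.1

We have $y\log(es/y)\le se^{-z}+yz$, with equality at $y=se^{-z}$. Summing with $z=\zeta_j(n)$ shows that the entropy of any packing is at most the objective in (1) at any $n$.

The objective is coercive, so it has a minimizer $n^\circ$. Put $y_j=s_je^{-\zeta_j(n^\circ)}$. First-order optimality gives $\sum_jw_{i,j}y_j\le c_i$, with equality when $n_i^\circ>0$. So $y$ is a packing, and $\mathrm{Ent}(y)=|y|+\sum_ic_in_i^\circ=H(I,\varepsilon)$. The last claim of (a) holds because $s_je_j$ is a packing, where $e_j$ is the $j$-th unit vector.

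For (b), take $n=n^\circ+\sum_{j\in I}\sigma^2_{o(j),j}e^{-\zeta_j(n^\circ)}e_{o(j)}$. Its cost is $H(I,\varepsilon)$ and it satisfies (2). Also, $\zeta_j(n)\ge\zeta_j(n^\circ)+e^{-\zeta_j(n^\circ)}\ge1$. The same construction turns any $n^\circ$ into a design whose cost is its objective value. ∎

### B.2 Proof of Proposition 4.4

Fix a policy with worst-case regret below $\varepsilon T/8$, and put $\delta=\varepsilon/2$. Let $\mu^0$ equal $1/2$ on $I$ and $0$ elsewhere. Write $\mathbb P_0$ and $\mathbb P_j$ for the laws under $\mu^0$ and $\mu^0+\delta e_j$, for $j\in I$. Let $N$ be the vector of play counts, let $J$ be the arm played in a uniformly random round, and put $\pi_j=\mathbb P_0(J=j)$. The regret bound implies
$$\mathbb P_j(J\ne j)\le\tfrac14,\qquad\mathbb E_0\sum_ic_iN_i\le2T.\tag3$$

**The mass bound.** If $\pi_j\le1/2$, then $\mathbb P_0$ and $\mathbb P_j$ are at total variation distance at least $1/4$. Otherwise the same holds for $\mathbb P_0$ and the law under $\mu^0-\delta e_j$. Indeed, there $j$ has gap $\delta$, because $|I|\ge2$, so $J=j$ has probability at most $1/4$.

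In both cases the KL divergence is $\delta^2\mathbb E_0\zeta_j(N)/2$, and Pinsker's inequality gives $\mathbb E_0\zeta_j(N)\ge\varepsilon^{-2}$. Thus $|y|\le\varepsilon^2\,\mathbb E_0\sum_jy_j\zeta_j(N)\le2T\varepsilon^2$. Applied to the packing $s_je_j$, this also gives
$$s_j\le2T\varepsilon^2.\tag4$$

**Likelihood ratios.** By the mass bound, it remains to treat the set $S$ of uncrowded arms with $\rho_j\ge2^{96}$.

Identify round $t$ with the interval $(t-1,t]$, and write $i_s$ for the arm played at time $s$. Under $\mathbb P_0$, realize the noise on arm $j$ as $\sigma_{i_t,j}(W_j(t)-W_j(t-1))$, for independent Brownian motions $W_j$. The density process of $\mathbb P_j$ with respect to $\mathbb P_0$ is
$$L_j(t)=\exp\Big(\delta\int_0^t\sqrt{w_{i_s,j}}\,dW_j(s)-\frac{\Lambda_j(t)}2\Big),\qquad\Lambda_j(t)=\delta^2\int_0^tw_{i_s,j}\,ds.$$
Under $\mathbb P_0$, the $L_j$ are orthogonal continuous martingales with $d\langle L_j\rangle=L_j^2\,d\Lambda_j$.

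For $j\in S$, put $M_j=\rho_j^{1/16}\ge64$ and $u_j=\frac12\log M_j$. Let $\tau_j$ be the first time at which $L_j=M_j$ or $\Lambda_j=u_j$, capped at $T$.

**Overloads.** For $a\in\mathcal A$ and an integer $r\ge0$, let the *class* $(a,r)$ consist of the arms $j\in S$ with $e^{-r-1}<a_j\le e^{-r}$. Define
$$Z_{a,r}(t)=\sum_{j\in(a,r)}a_j\big(L_j(t\wedge\tau_j)-1\big).$$
Since $M_j^2u_j\le M_j^3\le a_j^{-3/16}$ and $|a|\le1$, its quadratic variation is at most $\sum_{j\in(a,r)}a_j^{29/16}\le e^{-13r/16}$.

Say that the class *overloads* when $Z_{a,r}$ first reaches $e^{-r/16}$. By the exponential inequality for continuous martingales, this has $\mathbb P_0$-probability at most $\exp(-e^{11r/16}/2)$. For every $j$ in the class,
$$\tfrac12e^{11r/16}\ge\tfrac14a_j^{-11/16}\ge a_j^{-1/2}+\sqrt{\rho_j}.$$
Let $\tau_j'$ be the minimum of $\tau_j$ and the first overload time of a class containing $j$. As $j$ is uncrowded, a union bound gives $\mathbb P_0(\tau_j'<\tau_j)\le e^{-\sqrt{\rho_j}}$.

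For every $a\in\mathcal A$ and every time $s$, overloaded classes contribute nothing to the following sum, so
$$\sum_{j\in S}a_jL_j(s)\mathbb 1\{s<\tau_j'\}\le1+\sum_{r\ge0}e^{-r/16}\le18 .$$
Apply this with a member of $\mathcal A$ that dominates the load vector of $i_s$. By a change of measure and (3),
$$\sum_{j\in S}y_j\mathbb E_j\Lambda_j(\tau_j')=\delta^2\,\mathbb E_0\int_0^T\sum_{j\in S}y_jw_{i_s,j}L_j(s)\mathbb 1\{s<\tau'_j\}\,ds\le9T\varepsilon^2.\tag5$$

**The good arm must be observed.** We have $\Lambda_j(\tau_j')=u_j$ unless one of three events occurs.

1. $L_j(\tau_j)=M_j$. Since $L_je^{-\Lambda_j}$ is a $\mathbb P_j$-martingale, this has $\mathbb P_j$-probability at most $e^{u_j}/M_j\le1/8$.
2. $\tau_j=T$. Then $L_j(T)\le M_j$. Splitting according to whether $J=j$ bounds the $\mathbb P_j$-probability by $1/4+M_j\pi_j$.
3. $\tau_j'<\tau_j$. This has $\mathbb P_j$-probability at most $M_je^{-\sqrt{\rho_j}}\le1/8$.

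Therefore $\mathbb E_j\Lambda_j(\tau'_j)\ge u_j(1/2-M_j\pi_j)$. By (4), $y_ju_jM_j\le y_j\rho_j\le s_j\le2T\varepsilon^2$. Since $\sum_j\pi_j\le1$, inequality (5) yields $\sum_{j\in S}y_ju_j\le22T\varepsilon^2$. As $u_j=\frac1{32}\log\rho_j$, the proof is complete. ∎

### B.3 Proof of Theorem 4.2

Suppose that $R_T^*<\varepsilon T/8$, and take a packing with entropy $H(\varepsilon)$. For each distinct row of $\Sigma$, put into $\mathcal A$ the load vector of a cheapest arm with that row. Then $\rho_j=s_j/y_j$. A crowded arm satisfies $de^{-\sqrt{\rho_j}}>1$, that is, $\rho_j<\log^2d$.

Proposition 4.4 now gives $H(\varepsilon)\le\kappa T\varepsilon^2$, where $\kappa=C\log\log(d+15)$ and $C\ge1$ is universal. For $\varepsilon=\varepsilon_T/(2\sqrt\kappa)$, this would imply $H(\varepsilon_T/2)\le H(\varepsilon)\le T(\varepsilon_T/2)^2$, contradicting the definition of $\varepsilon_T$. Hence $R_T^*\ge\Psi_T/(16\sqrt\kappa)$. ∎

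### B.4 Proof of Lemma 4.5

Take a self-packing $y$ with entropy $H^*$. Every restriction of $y$ is a self-packing, and $\Phi\ge1$ because unit vectors are self-packings.

Let $F(t)=\exp(t^{1/4})$. Fix a large universal constant $t_0$ and put $t_{b+1}=F(t_b)$. *Block* $b$ consists of the arms with $t_b\le1/y_j<t_{b+1}$. The arms with $1/y_j<t_0$ contribute $O(\Phi)$ to the entropy, and we discard them.

The restriction of $y$ to one block is tame. Arms with $y_j<K^{-2}$ contribute $O(1)$, and the others occupy $O(\log^*K)$ blocks. This proves the first claim.

Now let $\Sigma$ be a graph. We remove all edges from higher blocks to lower blocks while losing only a constant factor of the entropy.

**Separating the blocks.** Keep the blocks in the best residue class modulo $4$, which loses a factor of at most $4$. Call them $V_1,V_2,\dots$ in increasing order, including empty ones, so that $\ell_m\le1/y_j<F(\ell_m)$ on $V_m$. Put $r_1=0$, and $r_m=F(\ell_{m-1})$ for $m\ge2$. Since $\ell_m=F(F(F(r_m)))$ for $m\ge2$ and $t_0$ is large,
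$$\log\ell_m\ge100^{r_m}\quad\text{for all }m.\tag6$$
For $i\in V_m$, let $D(i)$ be its set of out-neighbors in $V_1\cup\dots\cup V_{m-1}$. The packing constraint at $i$ gives $|D(i)|\le r_m$.

**Deleting popular arms.** For $m\ge2$, call arm $k$ *$m$-popular* if $y(\{i\in V_m:k\in D(i)\})\ge8^{-r_m}$. By double counting and (6), the number of such arms is at most
$$r_m8^{r_m}y(V_m)\le\tfrac12y(V_m)\log\ell_m,$$
which is at most half the entropy of $V_m$. A single arm contributes at most $1$ to the entropy. So deleting all popular arms loses at most half of the entropy. From now on, $y$, $V_m$ and $D(i)$ refer to the remaining arms.

**Random selection.** Toss a fair coin for each arm. *Select* $i$ if its coin shows heads and all coins in $D(i)$ show tails. Put $z_i=2^{|D(i)|+1}y_i$ if $i$ is selected, and $z_i=0$ otherwise. Then $\mathbb Ez_i=y_i$, and no selected arm has a selected out-neighbor in a lower block.

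Fix $l\in V_m$ and condition on its selection. We bound the expectation of $z(N^+(l))$.

- By (6), $z_l\le1$.
- Out-neighbors in lower blocks have $z_i=0$.
- Every other out-neighbor has conditional expectation at most $2^{|D(i)\cap D(l)|}y_i$.

No arm of $D(l)$ is popular. Hence the arms $i$ in blocks $m'\ge m$ with $D(i)\cap D(l)\ne\emptyset$ have total $y$-mass at most $r_m\sum_{m'\ge m}8^{-r_{m'}}\le2r_m8^{-r_m}$. Consequently,
$$\mathbb E\big[z(N^+(l))\mid l\text{ selected}\big]\le1+y(N^+(l))+2^{r_m}\cdot2r_m8^{-r_m}\le3.$$

Put $y_l'=z_l/6$ if $z(N^+(l))\le6$, and $y_l'=0$ otherwise. Then $y'$ is always a self-packing, and Markov's inequality gives $\mathbb Ey_l'\ge y_l/12$. If $l\in V_m$ and $y_l'>0$, then (6) gives
$$y_l/3\le y_l'\le y_l\log\ell_m\le\sqrt{y_l}.$$
It follows that $\mathbb E\,\mathrm{Ent}(y')\ge\mathrm{Ent}(y)/24$.

Finally, consider an edge $i\to j$ within the support of $y'$, with $j\in V_m$. Then $i\in V_1\cup\dots\cup V_m$, so for $t_0$ large,
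$$1/y_i'\le3F(\ell_m)\le\exp\big((\ell_m/\log\ell_m)^{1/3}\big)\le\exp\big((y_j')^{-1/3}\big).$$
Thus $y'$ is always tame. So $\mathrm{Ent}(y')\le\Phi$, and $H^*\lesssim\Phi$ follows. ∎

### B.5 Proof of Theorem 4.3

Suppose that $R_T^*<\varepsilon T/8$ for some $\varepsilon\le\sqrt{H^*/T}$. Then $\varepsilon\le1/H^*$. We verify the hypotheses of Lemma 4.5 with $\Phi\lesssim T\varepsilon^2$. Self-packings supported on one arm have mass and entropy at most $1$, and are covered by (4).

Let $y$ be a self-packing whose support $I$ has at least two arms. Since $|y|\le H^*\le1/\varepsilon$, it is a packing for $(I,\varepsilon)$. Hence $|y|\le2T\varepsilon^2$. The load vectors of the arms in $I$, together with the single vector $\varepsilon y$, form a load family with $\rho_j=1/y_j$.

Suppose now that $y$ is tame. Put $a_{ij}=w_{i,j}y_j$, and let the sums below range over $i,j\in I$ with $a_{ij}>0$. The vector $\varepsilon y$ contributes at most $1/e$ to the sum that defines crowding. So a crowded arm has $\sum_i\exp(-a_{ij}^{-1/2})>1/2$. Tameness gives $1\le y_i\exp(a_{ij}^{-1/3})$. The number of crowded arms is therefore at most
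$$2\sum_{i,j}y_i\exp\big(a_{ij}^{-1/3}-a_{ij}^{-1/2}\big)\lesssim\sum_iy_i\sum_ja_{ij}\le|y|.$$
Each of them contributes at most $1$ to the entropy, so Proposition 4.4 gives $\mathrm{Ent}(y)\lesssim T\varepsilon^2$.

Lemma 4.5 now yields $H^*\lesssim T\varepsilon^2\log^*K$ in general, and $H^*\lesssim T\varepsilon^2$ for graphs. This is a contradiction when $\varepsilon$ is a small constant multiple of $\sqrt{H^*/(T\log^*K)}$, respectively of $\sqrt{H^*/T}$. ∎

### B.6 An example where $\Psi_T$ is not tight

Let $k\ge2$ be a power of two. Take $k^3$ *leaves*, which observe nothing. For each set of $k$ leaves, add a *helper* that observes those leaves and all helpers with unit noise. For $I$ the set of leaves, the packing $y_j=1/(\varepsilon k)$ gives $H(\varepsilon)\ge k^2\log k/\varepsilon$. Hence $\Psi_T\ge(k^2\log k)^{1/3}T^{2/3}$ for large $T$.

To bound $R_T^*$, use median elimination [EMM06] with an integer parameter $N$. In stage $r\ge0$, sample each remaining leaf $N_r=\lceil(3/2)^rN\rceil$ times, $k$ leaves per play, and keep the better half. Stop when $k$ leaves remain. This takes $O(Nk^2)$ plays.

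If the best remaining mean drops by more than $x$ in a stage, then either the best leaf or half of the leaves have error at least $x/2$. This has probability at most $3e^{-N_rx^2/8}$. The total expected drop is therefore $O(N^{-1/2})$.

Next, play the helper of the last $k$ leaves $Nk^2$ times, and commit to the best arm it observes. Since $\log K\lesssim k^2$, that arm has expected gap $O(N^{-1/2})$. Optimizing $N$ gives $R_T^*\lesssim k^{2/3}T^{2/3}$ for large $T$. As $\log\log K\asymp\log k$, we obtain $\Psi_T/R_T^*\gtrsim(\log\log K)^{1/3}$.

## C Algorithm and Regret Analysis: Omitted Proofs

### C.1 Preliminaries

We analyze one run without cutting it off at the horizon, which can only increase its regret. The run has at most $4T$ steps, and $\varepsilon T\ge1/2$. The filtration $\mathcal F_t$ contains the past walks, the stream assignments and all samples already read. It excludes unclosed batches. It also excludes both the actions and the observations in the main rounds of an unfinished screening stage.

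For $h>f_t$, downward induction on $h$ shows that $*\in A_h$ at step $t$. If $\theta_h$ is defined, it follows that $\theta_h\ge U_{*,h}\ge\mu^*-\varepsilon_h$. Every $j\in A_h$ then has $U_{j,h}\ge\mu^*-3\varepsilon_h$. Thus, whenever $\theta_h$ is defined,
$$h>f_t,\quad j\in A_h,\quad\Delta_j>4\varepsilon_h\quad\Longrightarrow\quad j\text{ is $h$-inflated}.\tag7$$

### C.2 Proof of Lemma 5.4

Fix $g$. In this proof, the hidden constants do not depend on $\lambda\ge6$. For a screening step $t$ of phase $g$, let $I_t$ be the current set $A_1=A_{g+1}$, and let $n_t$ be the design. Write $s_{t,j}$ and $o_{t,j}$ for the corresponding costs and observers, and put $z_{t,j}=\zeta_j(n_t)$. Let $\mathcal H$ be the information available when this stage ends, just before its main rounds are read.

**Screening errors.** If the stage is not completed, then $Y_g=0$. Otherwise only arms $j\in\bigcap_tI_t$ can become $g$-inflated. For these arms, put $\bar z_j=T_g^{-1}\sum_tz_{t,j}\ge1$.

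Let $E_j$ be the event that the initial value of $U_{j,g}$ exceeds $\mu_j+\varepsilon_g$. The designs and $\mathcal H$ are determined without using the main rounds of this stage. So, given $\mathcal H$, these rounds are independent and have their prescribed distributions. Since $\varepsilon_g^2T_g/(4B)\ge2\lambda(4/3)^g\ge m_g$, Lemma 3.2 gives
$$\Pr[E_j\mid\mathcal H]\le e^{-m_g\bar z_j}.\tag8$$
The same bound holds for the lower tail.

**Availability of observers.** For an arm $i$, let $k(i)$ be the smallest integer $h>g$ with $\Delta_i\le\varepsilon_h/2$. Put $\omega_{t,j}=3^{k(o_{t,j})}$ if $o_{t,j}\in I_t$, and $\omega_{t,j}=1$ otherwise.

Let $D_t(i)=3^h$ for the largest $h$ such that a batch of stream $(i,h)$ closes at step $t$ or later with an estimate below $\mu_i-\varepsilon_h/2$. If there is no such $h$, let $D_t(i)=1$. By Lemma 3.3(a),
$$\mathbb E[D_t(i)^3\mid\mathcal F_t]\le1+2\sum_{h\ge1}27^he^{-\lambda h}\le2.\tag9$$

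We claim that at every step $t'\ge t$ with $f_{t'}\le g$, some level $h$ satisfies
$$\beta_h\max_{i\in\bar A_h}w_{i,j}\ge\frac1{2s_{t,j}\,\omega_{t,j}\,D_t(o_{t,j})}.\tag{10}$$
Write $o=o_{t,j}$. If $o\notin I_t$, take $h=\Gamma$, for which $\beta_\Gamma w_{o,j}=1/(2s_{t,j})$.

If $o\in I_t$, take the smallest $h>g$ with $o\in A_h$ at step $t'$. It suffices to show that $3^h\le3^{k(o)}D_t(o)$, which is clear when $h\le k(o)$. Otherwise $h-1\ge k(o)>g$, and $o$ has left $A_{h-1}$ since step $t$. Some batch of stream $(o,h-1)$ therefore closed in that period with an estimate below
$$\theta_{h-1}-2\varepsilon_{h-1}\le\mu^*-\varepsilon_{h-1}\le\mu_o-\varepsilon_{h-1}/2.$$
So $D_t(o)\ge3^{h-1}$, which proves (10).

**The contribution of one arm.** Each visit to $j$ is followed by a level-$h$ move and then a stop with probability at least $\beta_h/2$. Hence, once it is open, stream $(j,g)$ receives at step $t'$ an expected weight of at least $2^{-g-1}\nu_{t'}(j)$ times the left side of (10).

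Let $Q_j$ be the variable of Lemma 3.3(b) for this stream, and put $v_g=8m_g/\varepsilon_g^2$. For every screening step $t$, the contribution of $j$ to $Y_g$ satisfies
$$Y_{g,j}\le2^{g+2}\,\mathbb 1\{f_t\le g\}\,s_{t,j}\,\omega_{t,j}\cdot\mathbb 1_{E_j}\,D_t(o_{t,j})\,Q_j.$$
Define $x_{t,j}=\mathbb 1\{f_t\le g\}\,s_{t,j}\,\omega_{t,j}\,\mathbb E[D_t(o_{t,j})^3\mid\mathcal H]^{1/3}$. Hölder's inequality, (8) and Lemma 3.3(b) give
$$\mathbb E[Y_{g,j}\mid\mathcal H]\lesssim2^gv_g\,e^{-m_g\bar z_j/3}\min_tx_{t,j}\lesssim\frac{2^gv_ge^{-m_g/3}}{T_g}\sum_tx_{t,j}e^{-z_{t,j}}.$$
The second inequality uses $\bar z_j\ge1$, followed by the AM–GM inequality applied to
$$e^{-\bar z_j}\min_tx_{t,j}\le\prod_t\big(x_{t,j}e^{-z_{t,j}}\big)^{1/T_g}.$$

Now sum over $j$, and enlarge the sum to all executed screening steps and all $j\in I_t$. Conditioning the $t$-th term on $\mathcal F_t$ and using Jensen's inequality with (9), we obtain
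$$\mathbb EY_g\lesssim\frac{2^gv_ge^{-m_g/3}}{T_g}\ \mathbb E\sum_t\mathbb 1\{f_t\le g\}\sum_{j\in I_t}s_{t,j}\,\omega_{t,j}\,e^{-z_{t,j}}.\tag{11}$$

**The recursion.** By (2), the inner sum is at most $B\big(1+\sum_{i\in I_t}\nu_t(i)3^{k(i)}\big)$. Arms with $k(i)\le g+4$ contribute $O(3^g)$ to the last sum. If $l=k(i)-4>g$, the minimality of $k(i)$ gives $\Delta_i>4\varepsilon_l$. Then $l<\Gamma$, and when $f_t\le g$, arm $i$ is $l$-inflated by (7).

Since $v_gB=g4^{-g}T$ and $T_g\ge3^{-g}T$, inequality (11) becomes
$$\mathbb EY_g\le C\,g\,(3/2)^ge^{-\lambda g/3}\Big(T+\sum_{l>g}3^l\,\mathbb EY_l\Big)$$
for a universal $C$. Choose $\lambda$ so that the coefficient is at most $12^{-g}/2$ for every $g\ge1$. The lemma follows by downward induction on $g$, because $\sum_{l\ge1}3^l12^{-l}<1$. ∎

### C.3 Proof of Theorem 5.1

**Failures.** Let $f$ be the largest scale that ever fails in the run, or $0$ if none does. If $f=g$, then $*$ belongs to every screening set of phase $g$, and one of two things happens.

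- The index $U_{*,g}$ falls below $\mu^*-\varepsilon_g$. By (8) and Lemma 3.3(a), this has probability at most $3e^{-m_g}$.
- We have $\theta_g>\mu^*+\varepsilon_g$. The leader's index is nonincreasing during calibration, so every leader was $g$-inflated and $Y_g\ge T_g$.

By Lemma 5.4 and Markov's inequality, $\Pr[f=g]\le2\cdot4^{-g}$. Hence $\mathbb E\,\varepsilon_{f+1}\lesssim\varepsilon$.

**The regret of one run.** Let $\gamma_t$ be the smallest scale whose threshold is defined at step $t$, or $\Gamma$ if there is none. Take $j\in\bar A_h$ and put $k=\max(h,\gamma_t,f_t+1)$. Since $*\in A_k$, we have $j\in A_k$. If $\Delta_j>4\varepsilon_k$, apply (7) to the largest $l$ with $\Delta_j>4\varepsilon_l$. In every case,
$$\Delta_j\le4\varepsilon_h+4\varepsilon_{\gamma_t}+4\varepsilon_{f+1}+\sum_l8\varepsilon_l\,\mathbb 1\{j\text{ is $l$-inflated}\}.\tag{12}$$
In phase $g$, we have $\gamma_t=g+1$. During exploitation, the term $4\varepsilon_{\gamma_t}$ can be dropped. Indeed, either $\gamma_t=1$ or $|A_{\gamma_t}|\le1$, and in the latter case $k=\gamma_t$ forces $j=*$.

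The expected regret of step $t$ is at most $2\,\mathbb E\sum_j\nu_t(j)\Delta_j$. The walk starts in $\bar A_1$ except with probability at most $\varepsilon$, because $\sum_{i\notin A_1}n_i\le\varepsilon B$ in screening steps. Its expected number of level-$h$ moves is at most $2\beta_h$, and $\sum_h\beta_h\varepsilon_h\le2\varepsilon$. By (12), the regret of the run is at most a constant times
$$\varepsilon T+\sum_gT_g\varepsilon_{g+1}+T\,\mathbb E\,\varepsilon_{f+1}+\sum_l\varepsilon_l\,\mathbb EY_l\ \lesssim\ \varepsilon T.$$

**Summing over runs.** If $\sqrt{8\lambda}\,\varepsilon_T>1/2$, the trivial bound $T$ suffices. Otherwise, a run with $\varepsilon\ge\sqrt{8\lambda}\,\varepsilon_T$ never halts, because $H(\varepsilon)\le H(\varepsilon_T)\le T\varepsilon_T^2\le B$. The first run has $\varepsilon<1/T\le\varepsilon_T$, and $\varepsilon$ doubles from one run to the next. The total regret is therefore $O(T\varepsilon_T)$. We used the noise only through Section 3, so the sub-Gaussian claim follows. ∎

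**Small variances.** For Gaussian noise with arbitrary $\sigma_{i,j}>0$, choose an integer $D$ with all $D\sigma_{i,j}^2\ge1$. A sample $X\sim\mathcal N(\mu_j,\sigma^2)$ yields $D$ independent $\mathcal N(\mu_j,D\sigma^2)$ samples $X+Z_k-\bar Z$. Here the $Z_k$ are independent $\mathcal N(0,D\sigma^2)$ variables with average $\bar Z$.

Use these samples to simulate Algorithm 1 with matrix $\sqrt D\,\Sigma$ and horizon $DT$. This multiplies $H$ by $D$, so the simulated regret is $O(D\Psi_T)$. Simulating $N_i$ plays of arm $i$ takes $\lceil N_i/D\rceil$ real plays. The real regret is thus at most $O(\Psi_T)+K$. The proof of Theorem 4.2 did not use $\sigma_{i,j}\ge1$.

### C.4 Proof of Corollary 5.2

Adding self-loops cannot increase the minimax regret, so Theorem 4.3 gives the lower bound. For the upper bound, let $|I|\ge2$. Every $j\in I$ is observed by an arm of $I$, so $s_j=1$. If $y$ is a packing, then $y/2$ is a self-packing of the graph with self-loops added, and $\mathrm{Ent}(y/2)\ge\mathrm{Ent}(y)/2$. Thus $H(\varepsilon)\le2H^*$ and $\Psi_T\le\sqrt{2H^*T}$. Now apply Theorem 5.1. ∎

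### C.5 Proof of Theorem 5.3

Epoch $r\ge1$ has $2^r$ rounds. In epoch $r$, a pool of samples with total weights $V_j$ *certifies* arm $b$ if
$$\hat\mu_b-\hat\mu_j\ge\sqrt{2(V_b^{-1}+V_j^{-1})\log(r^22^r)}\qquad\text{for all }j\ne b.$$
For $r<r_0$, run Algorithm 1 with horizon $2^r$. For $r\ge r_0$, proceed as follows, keeping all pools disjoint.

1. Extend a *pilot pool* to $\lceil\sqrt r\rceil$ plays of each arm, and let $b$ be its empirically best arm. Put $\tilde\Delta_b=0$, and let the other $\tilde\Delta_j$ be the empirical gaps clipped to $[1/r,1]$. Let $n^r\ge0$ minimize $\sum_in_i\tilde\Delta_i$ subject to $n_b=r$ and $\zeta_j(n)\ge2/\tilde\Delta_j^2$ for $j\ne b$.
2. Extend a *test pool* to $\big\lceil\log2\cdot\sum_{k=r_0}^r(1+k^{-1/20})n_i^k\big\rceil$ plays of each arm $i$. If it certifies an arm, play that arm for the rest of the epoch.
3. Otherwise collect a fresh pool of $r^2$ plays of each arm. If it certifies an arm, play that arm for the rest of the epoch. If not, finish the epoch with Algorithm 1 for horizon $2^r$.

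**Worst case.** The pools use $O_\Sigma(r^4)$ plays, uniformly in $\mu$. The play counts of each pool are independent of its own noise. Hence a suboptimal arm is certified in epoch $r$ with probability at most $2K/(r^22^r)$. Choose $r_0=r_0(\Sigma)$ so that, for $r\ge r_0$, the pools and false certifications together cost at most $2^{r/2}\le\Psi_{2^r}$. Every epoch then has regret $O(\Psi_{2^r})$.

Because $H$ is nonincreasing, $\Psi_T/\sqrt T$ is nondecreasing in $T$. Also, $\Psi_T/T$ is nonincreasing. Summing over epochs therefore gives $R_T(\mu)\lesssim\Psi_{2T}\le2\Psi_T$.

**Fixed instance.** Constants may now depend on $\mu$ and $\Sigma$. Call epoch $r$ *accurate* if all its pilot errors are at most $r^{-1/10}$. This fails with probability $e^{-\Omega(r^{3/10})}$. Since $|n^r|=O(r^3)$, inaccurate epochs add only a finite expected cost to the test pool.

In late accurate epochs, $b=*$ and $\tilde\Delta_j=(1+o(1))\Delta_j$. Take an optimizer for $C^*(\mu)$, scale it by $1+o(1)$, and raise its coordinate $*$ to $r$. The result is feasible in step 1, so $\sum_in_i^r\Delta_i\le C^*(\mu)+o(1)$. Through epoch $r$, the pilot and test pools thus cost at most $(C^*(\mu)+o(1))\,r\log2$ in expectation.

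Suppose that all epochs in $[r^{9/10},r]$ are accurate and $r$ is large. Then the test pool has $V_*=\Omega(r^2)$ and
$$V_j\ge\big(1+\tfrac12r^{-1/20}\big)\frac{2r\log2}{\Delta_j^2}\qquad\text{for }j\ne*.$$
The threshold for certifying $*$ against $j$ is then at most $\Delta_j(1-\Omega(r^{-1/20}))$. So $*$ is certified except with probability $e^{-\Omega(r^{9/10})}$.

It follows that step 3 is reached with probability $\exp(-r^{\Omega(1)})$, and the fresh pools have finite expected total cost. A fresh pool fails to certify $*$ with probability $e^{-\Omega(r^2)}$, which remains summable after multiplication by $2^r$. False certifications cost at most $\sum_r2K/r^2<\infty$. The epoch containing round $T$ satisfies $r\log2=\log T+O(1)$, which proves the theorem. ∎
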